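\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}\,}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\begin{document}

\title{Correction Terms for the Covariance and Higher Cumulants of
Renewal-Reward Processes under a Diophantine Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study renewal-reward processes with multivariate rewards and a non-lattice
inter-event time $T$. Patch, Nazarathy and Taimre showed, under moment
conditions, that the covariance of two coordinates is $c\,t+d+o(1)$ when $T$ is
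spread out. We obtain this expansion with fewer moments and with spread out
replaced by $\omega^2\,\E(1-\cos\omega T)\to\infty$, a condition that many
discrete laws satisfy. The exponent is sharp: if $\E T^4<\infty$, the remainder is
bounded for all rewards with the required moments exactly when this quantity has a
positive lower limit.

Under corresponding moment conditions we expand the joint cumulants of every
order, with rates, and characterize the laws for which these rates hold
simultaneously. If $T$ takes $m$ positive values, the expansion $c\,t+d+o(1)$ of the
cumulant of order $k\ge2$ fails for some bounded rewards when $m\le k$. When $m>k$
it holds for almost every choice of the values.
\end{abstract}

\section{Introduction}

A renewal-reward process records the costs accumulated by a system that starts
afresh at random times. Over a long horizon its mean and covariance grow linearly,
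and the intercepts of these lines serve as corrections to the normal approximation.
The intercept of the mean exists for every non-lattice inter-event law with enough
moments. For the covariance it is customary to assume some smoothness as well. This
excludes, for instance, a machine whose jobs have one of a few fixed durations. We
ask how much smoothness is really needed.

Let $[T_n,\mathbf X_n]=[T_n,X_{1,n},\dots,X_{k,n}]$, $n\ge0$, be independent random
vectors with $T_n\ge0$. For $n\ge1$ they are copies of
$[T,\mathbf X]=[T,X_1,\dots,X_k]$, whose coordinates may be dependent. Put
$S_n=T_0+\dots+T_n$ and
\[
R_r(t)=\sum_{n\ge0}X_{r,n}\,\mathbf 1\{S_n\le t\},\qquad r\in[k]=\{1,\dots,k\}.
\]
The process is \emph{ordinary} if $[T_0,\mathbf X_0]=0$ and \emph{delayed}
otherwise. Let $F$ be the law of $T$, and write $\mu_i=\E T^i$, $\mu=\mu_1$ and
$U=\sum_{n\ge0}F^{*n}$. Throughout, $F$ is \emph{non-lattice}, that is, not carried
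by any set $\{0,h,2h,\dots\}$. It is \emph{spread out} if some $F^{*n}$ has an
absolutely continuous component, and \emph{strongly non-lattice} if
$\liminf_{\omega\to\infty}|1-\E e^{\ii\omega T}|>0$. Spread out laws are strongly
non-lattice, whereas discrete laws never are.

Extending the variance formula of Brown and Solomon \cite{BS}, Patch, Nazarathy and
Taimre \cite{PNT} proved for spread out $F$, under moment conditions, that
\begin{equation}\label{eq:cov}
\Cov\big(R_1(t),R_2(t)\big)=c_{12}\,t+d_{12}+o(1).
\end{equation}
Aliyev and Bayramov \cite{AB} later sharpened the remainder under further
assumptions. Linear expansions of higher cumulants, in the smooth case, go back to
Smith \cite{Smith59} for the counting process; for rewards see Smith \cite{Smith79}
and Ad\`es and Malham\'e \cite{AM}. For the variance of the counting process, Daley
and Mohan \cite{DMo} replaced spread out by strongly non-lattice or by an assumed
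rate in the renewal theorem, and Daley and Miyazawa \cite{DMi} gave another
condition of the latter kind. Beyond strongly non-lattice laws, Carlsson
\cite{Carlsson} and Boyer \cite{Boyer} obtained rates in the renewal theorem, a
statement about first moments, from polynomial lower bounds on
$|1-\E e^{\ii\omega T}|$.

Our main contribution is to find the critical lower bound of this type for the
covariance and for each higher cumulant. Set
\[
\rho(\omega)=\E(1-\cos\omega T),\qquad
\Delta(\gamma)=\liminf_{\omega\to\infty}\omega\,\rho(\omega)^{\gamma}\in[0,\infty],
\qquad\gamma>0 .
\]
Strongly non-lattice laws have $\Delta(\gamma)=\infty$ for every $\gamma$. We prove
\eqref{eq:cov} whenever $\Delta(1/2)=\infty$, under weaker moment conditions than
those of \cite{PNT}. If $\Delta(1/2)=0$ and $\mu_4<\infty$, the remainder is
unbounded for some rewards. For cumulants of order $k$, again under moment
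conditions, the sufficient condition is $\Delta((k-1)/2)=\infty$. For finitely
supported $F$ it is also necessary if the expansion is to hold for all bounded
rewards.

The proof in \cite{PNT} uses the fact that the remainder in the mean is $o(1/t)$,
which can be false under our condition. We instead centre the rewards and estimate
Fourier integrals. Centring gains a factor $\rho^{1/2}$ at the troublesome
frequencies, and these frequencies are sparse enough for no logarithm to be lost.

Section~\ref{sec:main} states the results and Section~\ref{sec:ill} applies them to
laws with atoms. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:out} records what remains open.

\section{Main Results}\label{sec:main}

Write $a_r=\E X_r/\mu$, $\xi_r=X_r-a_rT$ and $\xi_{r,n}=X_{r,n}-a_rT_n$. We will use
the following known result on the mean.

\begin{theorem}[From \cite{BS}, Lemma 1; see also \cite{PNT}, Theorem 1]
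\label{thm:mean}
If $F$ is non-lattice and $\mu_2$ and $\E(1+T)|X_r|$ are finite, then in the
ordinary case $\E R_r(t)-a_rt\to a_r\mu_2/(2\mu)-\E[TX_r]/\mu$.
\end{theorem}

For integers $k\ge2$ and $p\ge0$, call the process \emph{$(k,p)$-admissible} if
\begin{gather}
\E\Big[(1+T)^{p+1}\prod_{r=1}^k(1+T+|X_r|)\Big]<\infty,\qquad
\max_r\E\big[(1+T)^p|X_r|^k\big]<\infty,\label{eq:adm}\\
\E\Big[(1+T_0)^{p}\prod_{r=1}^k(1+T_0+|X_{r,0}|)\Big]<\infty.\label{eq:adm0}
\end{gather}

\begin{theorem}\label{thm:cov}
Let $F$ be non-lattice with $\mu_3<\infty$.
\begin{itemize}
\item[(a)] If $\omega^2\rho(\omega)\to\infty$ as $\omega\to\infty$, then every
$(2,0)$-admissible process satisfies \eqref{eq:cov}, with
$c_{12}=\E[\xi_1\xi_2]/\mu$ and
\begin{align*}
d_{12}={}&\frac{\mu_2\,c_{12}}{2\mu}
+a_1a_2\Big(\frac{\mu_3}{3\mu}-\frac{\mu_2^2}{4\mu^2}\Big)
-\frac{\E[T\xi_1\xi_2]}{\mu}+\frac{\E[T\xi_1]\,\E[T\xi_2]}{\mu^2}\\
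&+\Cov(\xi_{1,0},\xi_{2,0})-c_{12}\,\E T_0 .
\end{align*}
\item[(b)] If $\liminf_{\omega\to\infty}\omega^2\rho(\omega)>0$, then
$\Cov(R_1(t),R_2(t))-c_{12}t$ is bounded for every $(2,0)$-admissible process.
\item[(c)] If $\liminf_{\omega\to\infty}\omega^2\rho(\omega)=0$ and $\mu_4<\infty$,
then this difference is unbounded for some ordinary $(2,0)$-admissible process with
inter-event law $F$.
\end{itemize}
\end{theorem}

Part (a) contains Theorem~2 of \cite{PNT}, as three observations show.
(i) Expanding $\xi_1$ and $\xi_2$ gives the constants found there.
(ii) For $(k,p)=(2,0)$, condition \eqref{eq:adm} asks that $\mu_3$, $\E X_r^2$,
$\E T^2|X_r|$ and $\E T|X_1X_2|$ be finite. The assumption $\E TX_r^2<\infty$ of
\cite{PNT}, which implies $\E T^2|X_r|<\infty$, is dropped. For example,
$X_1=T^2$, $X_2=1$ now requires four moments of $T$ rather than five.
(iii) Condition \eqref{eq:adm0} asks only for the moments of the delay that occur in
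the formula for the constant in \cite{PNT}.

We turn to higher orders. For non-empty $J\subseteq[k]$, the joint cumulant of
$(R_r(t))_{r\in J}$ is the following sum over partitions $\pi$ of $J$:
\begin{equation}\label{eq:cum}
\kappa_J(t)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\prod_{r\in B}R_r(t).
\end{equation}
Several of the rewards may coincide, so cumulants with repeated coordinates are
included. Define $\Lambda(\theta)$, for $\theta=[\theta_1,\dots,\theta_k]$, by
$\Lambda(0)=0$ and $\E e^{\theta\cdot\mathbf X-\Lambda(\theta)T}=1$, and put
\[
\mathring D(\theta)=\frac{\E\int_0^Te^{-\Lambda(\theta)y}\,\di y}
{\E\big[Te^{\theta\cdot\mathbf X-\Lambda(\theta)T}\big]},\qquad
D(\theta)=\mathring D(\theta)\,\E e^{\theta\cdot\mathbf X_0-\Lambda(\theta)T_0}.
\]
These are formal power series modulo $\theta_1^2,\dots,\theta_k^2$. They involve only
moments that are finite by \eqref{eq:adm} and \eqref{eq:adm0}. With $\partial_J$
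denoting the coefficient of $\prod_{r\in J}\theta_r$, let
\[
c_J=\partial_J\Lambda,\qquad d_J=\partial_J\log D .
\]

\begin{theorem}\label{thm:cum}
Let $k\ge2$ and $p\ge0$ be integers, let $F$ be non-lattice with
$\mu_{k+p+1}<\infty$, and let $0<\gamma\le p+(k-1)/2$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Delta(\gamma)=\infty$.
\item[(ii)] For every $(k,p)$-admissible process with inter-event law $F$ and every
non-empty $J\subseteq[k]$,
\[
\kappa_J(t)=c_J\,t+d_J+o\big(t^{(|J|-1)/2-\gamma}\big).
\]
\item[(iii)] $U[0,t]=t/\mu+\mu_2/(2\mu^2)+o(t^{-\gamma})$.
\end{itemize}
They remain equivalent if (i) is replaced by $\Delta(\gamma)>0$ and $o$ is replaced
by $O$ in (ii) and (iii).
\end{theorem}

In particular, if $\Delta(p+(k-1)/2)=\infty$, every $(k,p)$-admissible process
satisfies
\begin{equation}\label{eq:top}
\kappa_{[k]}(t)=c_{[k]}\,t+d_{[k]}+o(t^{-p}).
\end{equation}
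The necessity of (i) in Theorem~\ref{thm:cum} comes from the mean. For finitely
supported laws it also follows from the cumulant of highest order alone.

\begin{theorem}\label{thm:fin}
Let $F$ be non-lattice with finite support, and let $k\ge2$ and $p\ge0$ be integers.
Then \eqref{eq:top} holds for every ordinary process with inter-event law $F$ and
bounded rewards if and only if $\Delta(p+(k-1)/2)=\infty$.
\end{theorem}

\section{Illustration}\label{sec:ill}

For typical discrete laws our condition amounts to counting atoms. An analogous
threshold for Edgeworth expansions of i.i.d.\ sums is studied by Dolgopyat and
Fernando \cite{DF}.

\begin{corollary}\label{cor}
Let $k\ge2$ and $p\ge0$ be integers, and let the non-lattice law $F$ have atoms at
distinct points $t_1,\dots,t_m>0$.
\begin{itemize}
\item[(a)] If these atoms carry all the mass and $m\le k+2p$, then \eqref{eq:top}
fails for some ordinary process with bounded rewards.
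\item[(b)] Let $m>k+2p$. Suppose that $(t_1,\dots,t_m)$ lies outside a certain
Lebesgue null set, or that the $t_i$ are algebraic and linearly independent over
$\mathbb Q$. Then \eqref{eq:top} holds for every $(k,p)$-admissible process, whatever
the rest of $F$ is.
\end{itemize}
\end{corollary}
{\bf Proof.} Put $\gamma=p+(k-1)/2$ and
$e_n=\max_i\operatorname{dist}(nt_i/t_1,\mathbb Z)$. By Dirichlet's theorem,
$e_n\le n^{-1/(m-1)}$ for infinitely many $n$. In case (a) we have
$\rho(2\pi n/t_1)\le Ce_n^2$ and $2\gamma\ge m-1$. Hence $\Delta(\gamma)<\infty$ and
Theorem~\ref{thm:fin} applies.

In case (b), $e_n\ge c_\eps n^{-1/(m-1)-\eps}$ for all $n\ge1$ and $\eps>0$, with
$c_\eps>0$. This holds almost everywhere by the Borel--Cantelli lemma, and in the
algebraic case it is Schmidt's theorem \cite{Schmidt}. Each $\omega t_i/2\pi$ is within
$C\rho(\omega)^{1/2}$ of an integer. If $n$ is the integer nearest to
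$\omega t_1/2\pi$, it follows that $e_n\le C\rho(\omega)^{1/2}$. Since $2\gamma<m-1$,
we get $\Delta(\gamma)=\infty$ and Theorem~\ref{thm:cum} applies. \halmos

For example, let $T$ be uniform on $\{1,\sqrt2,\sqrt3\}$. Then \eqref{eq:cov} holds for
all $(2,0)$-admissible processes, while the corresponding expansion of third cumulants
fails for some bounded rewards. Here $\Delta(1)<\infty$, so by Theorem~\ref{thm:cum}
the remainder of the renewal function is not $o(1/t)$.

With two atoms the failure of \eqref{eq:cov} can be seen directly. Let
$\P(T=t_2)=\alpha=1-\P(T=t_1)\in(0,1)$ with $t_2/t_1$ irrational, and let $R(t)$ count
the renewals in $(0,t]$ of the ordinary process. Put
$i=\lfloor n\alpha+\sqrt n\rfloor$ and $x_n=(n-i)t_1+it_2$. Only the $n$-th renewal can
occur at $x_n$, and it does so with probability $b_n\asymp n^{-1/2}$. The jump of
$\Var R(\cdot)$ at $x_n$ is therefore $b_n(2n-1-2\,\E R(x_n-)-b_n)$. Since
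$\E R(x_n-)=n+(t_2-t_1)\sqrt n/\mu+O(1)$, these jumps do not tend to zero.

\section{Proofs of Main Results}\label{sec:proofs}

Until the delay is introduced in the proof of Theorem~\ref{thm:cum}, the process is
ordinary and $(k,p)$-admissible, and $0<\gamma\le p+(k-1)/2$. Treating low frequencies
by Wiener's lemma and smoothing with band-limited kernels are classical devices in
renewal theory; compare \cite{Smith59,Stone,Carlsson}.

For a measure or function $\nu$ write $\tilde\nu(s)=\int e^{-sy}\nu(\di y)$. Let
\[
\Psi(s)=1-\E e^{-sT},\qquad \psi(\omega)=\Psi(\ii\omega),\qquad
\delta(\omega)=\|e^{-\ii\omega T}-1\|_2=\sqrt{2\rho(\omega)} .
\]
The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:delta}
\begin{gathered}
\delta(\omega\pm\omega')\le\delta(\omega)+\delta(\omega'),\qquad
\delta(\omega)\le\sqrt{\mu_2}\,|\omega|,\\
\delta^2/2\le|\psi|\le\delta,\qquad |\psi'-\ii\mu|\le\sqrt{\mu_2}\,\delta .
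\end{gathered}
\end{equation}
As $F$ is non-lattice, $\delta$ vanishes only at $0$. Also
$\delta(\omega)/|\omega|\to\sqrt{\mu_2}$ as $\omega\to0$, so
$\delta(\omega)\ge c|\omega|$ on $[-1,1]$. The use of $\delta$ to locate near-zeros of
$\psi$, and their approximate additivity, appear in \cite[Lemmas 2.5 and 2.7]{Boyer}.

\subsection*{Sufficiency}

Let $M_J(t)=\E\prod_{r\in J}(R_r(t)-a_rt)$ for $t\ge0$, and $M_J(t)=0$ for $t<0$. Put
$W_{r,n}=\xi_{r,1}+\dots+\xi_{r,n}$. For $A,B\subseteq[k]$ define, on $[0,\infty)$,
\begin{gather*}
V_A(\di y)=\sum_{n\ge0}\E\Big[\prod_{r\in A}W_{r,n};\,S_n\in\di y\Big],\qquad
G_B(\di y)=\E\Big[\prod_{r\in B}\xi_r;\,T\in\di y\Big],\\
w(y)=\P(T>y),\qquad w_B(y)=w(y)\prod_{r\in B}(-a_ry).
\end{gather*}
For $B\ne\emptyset$ let $\Gamma_B=G_B+\di w_B$. With $I=\mathbf 1_{[0,\infty)}$ we have
$U*w=I$ and $\Psi(s)=s\tilde w(s)$. By the first condition in \eqref{eq:adm}, $G_B$ and
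$\Gamma_B$ have finite absolute moments up to order $k+p+1-|B|$, and $w$ up to order
$k+p$.

We also use $V_A$ and $G_B$ for \emph{lists} of at most $k$ indices, with repetitions
allowed. A partition of a list means a partition of its positions. For a list $B$,
\eqref{eq:adm} and H\"older's inequality give $G_B$ finite absolute moments up to order
$k+p-|B|$.

\begin{lemma}\label{lem:rep}
For every list $A$ and every non-empty $J\subseteq[k]$,
\begin{gather}
V_A=\sum_{(B_1,\dots,B_l)}U^{*(l+1)}*G_{B_1}*\dots*G_{B_l},\label{eq:V}\\
M_J=\sum_{A\subseteq J}V_A*w_{J\setminus A}
=\sum_{A\subsetneq J}V_A*\Gamma_{J\setminus A}*I.\label{eq:M}
\end{gather}
The sum in \eqref{eq:V} is over ordered partitions of $A$ into non-empty blocks, with
$V_\emptyset=U$. Moreover, for $\omega\ne0$ and $0\le q\le k+p-|A|$,
\begin{equation}\label{eq:der}
\big|\partial_\omega^q\,\tilde V_A(\ii\omega)\big|\le C\,|\psi(\omega)|^{-1-|A|/2-q},
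\end{equation}
where $\tilde V_A$ is extended by continuity from $\operatorname{Re}s>0$.
\end{lemma}
{\bf Proof.} Expand $\prod_rW_{r,n}$ and group the factors by the period they come
from. This gives \eqref{eq:V}, with one factor $U$ for each of the $l+1$ runs of unused
periods. Since $U[0,t]\le C(1+t)$, the same expansion with absolute values justifies
the rearrangement and gives $|V_A|[0,t]\le C(1+t)^{|A|+1}$.

On $\{S_n\le t<S_{n+1}\}$ we have $R_r(t)-a_rt=W_{r,n}-a_r(t-S_n)$, which gives the
first form in \eqref{eq:M}. Removing the last block in \eqref{eq:V} shows that
$V_J=U*\sum_{A\subsetneq J}V_A*G_{J\setminus A}$. Together with $U*w=I$ this gives the
second form.

By \eqref{eq:V}, $\tilde V_A$ is a sum of products
$\Psi^{-1}\prod_i(\tilde G_{B_i}/\Psi)$. Because $\E\xi_r=0$,
\[
|\tilde G_{\{r\}}(\ii\omega)|=\big|\E\xi_r(e^{-\ii\omega T}-1)\big|
\le\|\xi_r\|_2\,\delta(\omega)\le C|\psi(\omega)|^{1/2}.
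\]
The functions $\psi$ and $\tilde G_B(\ii\omega)$ are bounded, as are their first $q$
derivatives. So for $n\le q$ the $n$-th derivative of $1/\psi$ is $O(|\psi|^{-1-n})$,
and that of $\tilde G_B(\ii\omega)/\psi(\omega)$ is $O(|\psi|^{-|B|/2-n})$, both for
$|B|=1$ and for $|B|\ge2$. Leibniz's rule gives \eqref{eq:der}. \halmos

Whenever $\Delta(\gamma)>0$, we write $O^*$ for $o$ if $\Delta(\gamma)=\infty$, and for
$O$ otherwise. Frequencies will be cut off at $H=Kt^\gamma$, where $K\ge1$ is fixed and
$t\to\infty$. Terms $O^*(\cdot)$ may depend on $K$, but constants $c,C>0$ do not.

\begin{lemma}\label{lem:res}
If $\Delta(\gamma)>0$ and $b>1+\gamma$, then
\[
\int_{1\le|\omega|\le2H}\frac{\di\omega}{|\omega|\,|\psi(\omega)|^{b}}
=O^*(t^{b-1-\gamma}).
\]
\end{lemma}
{\bf Proof.} For $0<\eps\le2$ let
\[
E_\eps=\{\omega:|\omega|\ge1,\ |\psi(\omega)|\le\eps\},\qquad
\Omega=\Omega(\eps)=\inf\{\omega\ge1:\rho(\omega)\le4\eps\},
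\]
and $\eta(\eps)=\eps^{-\gamma}/\Omega(\eps)$, with $\inf\emptyset=\infty$. Since $\rho$ is
continuous and positive on $[1,\infty)$, we have $\Omega\to\infty$ and
$\liminf\Omega\cdot(4\eps)^\gamma\ge\Delta(\gamma)$ as $\eps\to0$. Hence $\eta$ is
bounded, and $\eta(0+)=0$ if $\Delta(\gamma)=\infty$. The set $E_\eps$ does not meet
$(-\Omega,\Omega)$.

Let $\omega,\omega'\in E_\eps$ with $|\omega-\omega'|<\Omega$. We claim that
$|\omega-\omega'|\le C\eps$. By \eqref{eq:delta}, $\rho(\omega-\omega')\le4\eps$. The
definition of $\Omega$ then forces $|\omega-\omega'|<1$, and so
$|\omega-\omega'|\le C\sqrt\eps$. This proves the claim unless $\eps$ is small. For small
$\eps$, \eqref{eq:delta} gives $\delta\le C\sqrt\eps$, and therefore
$\operatorname{Im}\psi'\ge\mu/2$, between $\omega$ and $\omega'$. Thus
$|\omega-\omega'|\le4\eps/\mu$, as claimed.

For $x\ge\Omega$, cover $[-x,x]$ by at most $3x/\Omega$ half-open intervals of length
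$\Omega$. The claim gives
\[
\operatorname{Leb}(E_\eps\cap[-x,x])\le C\eps x/\Omega=C\eta(\eps)\,\eps^{1+\gamma}x .
\]
Since $\Omega\ge c\,\eps^{-\gamma}$, the set $E_\eps\cap[-2H,2H]$ meets at most
$C\log(2+H\eps^\gamma)$ dyadic ranges of $|\omega|$, and it is empty unless
$H\eps^\gamma\ge c$. Now split the integral according to $\eps/2<|\psi|\le\eps$, for
$\eps=2,1,\frac12,\dots$. It is at most
\[
C\,t^{b-1-\gamma}\sum_{\eps:\ K(t\eps)^\gamma\ge c}
\eta(\eps)\,(t\eps)^{1+\gamma-b}\log\big(2+K(t\eps)^\gamma\big).
\]
As $1+\gamma-b<0$, the sum is bounded in $t$, and its part with $t\eps>L$ tends to $0$ as
$L\to\infty$, uniformly in $t$. If $\eta(0+)=0$, the part with $t\eps\le L$ tends to $0$
as $t\to\infty$. \halmos

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and
supported in $[-2,2]$. Let $\varphi$ be the Schwartz function with
$\tilde\varphi(\ii\omega)=\chi(\omega)$. With $\mathbf a=[a_1,\dots,a_k]$, define
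\[
P_J(t)=\partial_J\big[\mathring D(\theta)\,
e^{t(\Lambda(\theta)-\mathbf a\cdot\theta)}\big].
\]
This is a polynomial of degree at most $|J|/2$, because
$\Lambda(\theta)-\mathbf a\cdot\theta$ has no constant or linear term.

\begin{lemma}\label{lem:low}
(a) For every list $A$, $|V_A*\varphi(x)|\le C(1+|x|)^{|A|/2}$ on $\mathbb R$.

\noindent(b) For non-empty $J\subseteq[k]$,
$M_J*\varphi(t)=P_J(t)+o(t^{-(k+p-|J|)})$ as $t\to\infty$.
\end{lemma}
{\bf Proof.} Let $\mathcal A$ be the convolution algebra of functions $v$ on $\mathbb R$
with $\int(1+|y|)^{k+p}|v(y)|\,\di y<\infty$. Wiener's lemma for this algebra \cite{GRS}
states that if $v\in\mathcal A$ and $1+\tilde v$ has no zero on $\ii\mathbb R$, then
$1/(1+\tilde v)=1+\tilde v_1$ there for some $v_1\in\mathcal A$. The function $\tilde w$
has no zero on $\ii\mathbb R$. Apply the lemma to
$|\tilde w(\ii\omega)|^2+1-\chi(\omega/2)$ and multiply the reciprocal by
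$\tilde w(-\ii\omega)$. We obtain $u\in\mathcal A$ with
$\tilde u(\ii\omega)\tilde w(\ii\omega)=1$ for $|\omega|\le2$. Hence
$\varphi=\varphi*u^{*n}*w^{*n}$, and
\begin{equation}\label{eq:wiener}
\varphi*U^{*n}=\varphi*u^{*n}*I^{*n},\qquad 1\le n\le k+1.
\end{equation}
Fubini's theorem applies here and below because, for $v\in\mathcal A$ and a finite
measure $\nu$ on $[0,\infty)$,
\begin{equation}\label{eq:growth}
|v|*\nu*I^{*n}(x)\le C(1+\max(x,0))^{n-1},\qquad 1\le n\le k+1 .
\end{equation}

(a) Insert \eqref{eq:wiener} in a term of \eqref{eq:V} with $l$ blocks, of which $l_1$
are singletons. Each singleton absorbs one factor $I$, since
$G_{\{r\}}*I(y)=-\E[\xi_r;T>y]\,I(y)$ is integrable. By \eqref{eq:growth} the term is
$O((1+|x|)^{l-l_1})$, and $l-l_1\le|A|/2$.

(b) Let $j=|J|$. By \eqref{eq:V}, \eqref{eq:M} and \eqref{eq:wiener}, $M_J*\varphi$ is
the sum over ordered partitions $(B_1,\dots,B_{l+1})$ of $J$ of the functions
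\[
v*I^{*(l+2)},\qquad
v=\varphi*u^{*(l+1)}*G_{B_1}*\dots*G_{B_l}*\Gamma_{B_{l+1}} .
\]
Each block has at most $j-l$ elements and $l\le j-1$. So $v$ has a finite absolute moment
of order $k+p-j+l+1$, and
\[
v*I^{*(l+2)}(t)=\int_{-\infty}^t\frac{(t-y)^{l+1}}{(l+1)!}\,v(y)\,\di y
=\int_{-\infty}^\infty\frac{(t-y)^{l+1}}{(l+1)!}\,v(y)\,\di y+o(t^{-(k+p-j)}).
\]
The last integral is a polynomial in $t$. It equals the residue at $s=0$ of
\[
e^{st}s^{-l-2}\,\tilde w^{-l-1}\,\tilde G_{B_1}\cdots\tilde G_{B_l}\,
\tilde\Gamma_{B_{l+1}},
\]
with each transform replaced by its Taylor polynomial of degree $l+1$.

It remains to show that these residues sum to $P_J(t)$. Both sides are fixed polynomials
in $t$, $1/\mu$ and the moments $\E[T^q\prod_{r\in B}X_r]$ with $B\subseteq J$ and
$q+|B|\le j+1$. By truncation it suffices to check this algebraic identity for bounded
$[T,\mathbf X]$ with $\mu>0$. The transforms are then entire, and the sum is the residue
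of $e^{st}\tilde M_J(s)$ at $0$. The first form in \eqref{eq:M} gives
\[
\tilde M_J(s)=\partial_J\,
\frac{\tilde w(s+\mathbf a\cdot\theta)}{1-\E e^{\theta\cdot\xi-sT}} .
\]
Take a small circle about $0$, on and inside which $\Psi$ has only its simple zero at
$0$. By Rouch\'e's theorem, for small $\theta$ the denominator has exactly one zero
inside the circle, namely $s=\Lambda(\theta)-\mathbf a\cdot\theta$. The residue there of
$e^{st}$ times the fraction is
$\mathring D(\theta)e^{t(\Lambda(\theta)-\mathbf a\cdot\theta)}$. Applying $\partial_J$ to
the integral over the circle proves the identity. \halmos

Let $\nu$ be $V_A$ or $M_J$, and let $g$ be a Schwartz function whose Fourier transform
has compact support not containing $0$. Then
\begin{equation}\label{eq:inv}
\nu*g(x)=\frac1{2\pi}\int\tilde\nu(\ii\omega)\,\tilde g(\ii\omega)\,
e^{\ii\omega x}\,\di\omega .
\end{equation}
To see this, apply Fourier inversion with $e^{-\sigma y}\nu(\di y)$ in place of $\nu$ and
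let $\sigma\downarrow0$. We write $g_H(y)=Hg(Hy)$.

\begin{lemma}\label{lem:loc}
Let $\Delta(\gamma)>0$ and $A\subsetneq[k]$. Then $|V_A|[x-1,x+1]\le C(1+|x|)^{|A|/2}$
for all $x$. Further, uniformly in $x\in[t/4,2t]$,
\[
|V_A|\,[x-1/H,\,x+1/H]\le CK^{-1}t^{|A|/2-\gamma}+O^*(t^{|A|/2-\gamma}).
\]
\end{lemma}
{\bf Proof.} We first prove both bounds when $A$ is instead a list of $n$ copies of one
index, with $n$ even and $0\le n\le k$. Then $V_A$ is a positive measure. Choose a
Schwartz function $f\ge0$ with $f\ge1$ on $[-1,1]$ and with Fourier transform supported
in $[-1,1]$. For any $H\ge1$,
\[
V_A[x-1/H,x+1/H]\le H^{-1}\,V_A*\varphi*f_H(x)+H^{-1}\,V_A*(f_H-\varphi*f_H)(x).
\]
By Lemma~\ref{lem:low}(a), the first term is at most $CH^{-1}(1+|x|)^{n/2}$. The second
vanishes when $H=1$, which gives the first bound.

For $H=Kt^\gamma$, express the second term by \eqref{eq:inv} and integrate by parts
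$q=k+p-n$ times. The multiplier $(1-\chi(\omega))\tilde f(\ii\omega/H)$ is supported in
$1\le|\omega|\le H$, and its derivatives are bounded uniformly in $H$. Put $b=1+n/2+q$,
so that $b\ge1+p+k/2>1+\gamma$. By \eqref{eq:der} and Lemma~\ref{lem:res}, the second
term is at most
\[
Ct^{-q}H^{-1}\int_{1\le|\omega|\le H}|\psi(\omega)|^{-b}\,\di\omega
=O^*(t^{n/2-\gamma}).
\]

Now let $A\subsetneq[k]$, and let $n$ be the even member of $\{k-1,k\}$, so that
$|A|\le n$. For $\tau>0$ and real $z_r$ we have
$|\prod_{r\in A}z_r|\le\tau^{|A|}(1+\sum_r(z_r/\tau)^n)$. Therefore
\[
|V_A|\le\tau^{|A|}\Big(U+\tau^{-n}\sum_rV_{(r,\dots,r)}\Big),
\]
where each list has length $n$. Take $\tau=(1+|x|)^{1/2}$ for the first bound and
$\tau=t^{1/2}$ for the second. \halmos

\noindent{\bf Proof of Theorem~\ref{thm:cum}, (i) implies (ii).}
We treat both versions together. Let $j=|J|$ and $\beta=(j-1)/2-\gamma$, and note that
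$\beta\ge-(k+p-j)$. We first show that, in the ordinary case,
\begin{equation}\label{eq:mom}
M_J(t)=P_J(t)+O^*(t^\beta).
\end{equation}

Put $q=k+p+1-j$ and $b=(j+1)/2+q>1+\gamma$. By \eqref{eq:M},
$s\tilde M_J(s)=\sum_{A\subsetneq J}\tilde V_A(s)\tilde\Gamma_{J\setminus A}(s)$. Here
$|A|\le j-1$, and each $\tilde\Gamma_{J\setminus A}$ has $q$ bounded derivatives. So
\eqref{eq:der} gives
\[
|\partial_\omega^n\tilde M_J(\ii\omega)|\le C|\omega|^{-1}|\psi(\omega)|^{-b},
\qquad|\omega|\ge1,\quad n\le q .
\]
Apply \eqref{eq:inv} to $g=\varphi_H-\varphi$, whose transform is supported in
$1\le|\omega|\le2H$, and integrate by parts $q$ times. Lemma~\ref{lem:res} shows that
$M_J*g(t)=O^*(t^{-q+b-1-\gamma})=O^*(t^\beta)$. By Lemma~\ref{lem:low}(b),
\begin{equation}\label{eq:smooth}
M_J*\varphi_H(t)=P_J(t)+O^*(t^\beta).
\end{equation}

Next we remove the smoothing. Let $x<x'$ lie in $[t-1,t+1]$ with $x'-x\le1/H$. By
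\eqref{eq:M},
\[
|M_J(x')-M_J(x)|\le\sum_{A\subsetneq J}\int|V_A|[x-y,x'-y]\;
|\Gamma_{J\setminus A}|(\di y).
\]
By the second bound of Lemma~\ref{lem:loc}, the range $y\le t/2$ contributes at most
$CK^{-1}t^\beta+O^*(t^\beta)$. For $y>t/2$ the integrand is at most $Ct^{|A|/2}$, by the
first bound and because it vanishes for $y>t+1$. Since
$|\Gamma_{J\setminus A}|(t/2,\infty)=o(t^{-(k+p+1-j+|A|)})$, this range contributes
$o(t^\beta)$. Adding such increments, we find that uniformly for $|z|\le H$,
\[
|M_J(t-z/H)-M_J(t)|\le(1+|z|)\big(CK^{-1}t^\beta+O^*(t^\beta)\big).
\]
Integrate against $|\varphi(z)|\,\di z$. The remaining range $|z|>H$ contributes less than
any power of $t$, because $M_J$ grows polynomially, $\varphi$ is a Schwartz function and
$H\ge t^\gamma$. As $\int\varphi=1$,
\[
|M_J*\varphi_H(t)-M_J(t)|\le CK^{-1}t^\beta+O^*(t^\beta).
\]
With \eqref{eq:smooth}, this shows that $\limsup_{t\to\infty}t^{-\beta}|M_J(t)-P_J(t)|$ is
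finite, and at most $C/K$ when $\Delta(\gamma)=\infty$. Letting $K\to\infty$ in the latter
case proves \eqref{eq:mom}.

Now allow a delay, keeping $M_A$ for the moments of the ordinary process. On
$\{T_0\le t\}$, the conditional expectation of $\prod_{r\in J}(R_r(t)-a_rt)$ given
$[T_0,\mathbf X_0]$ is
\[
\sum_{A\subseteq J}M_A(t-T_0)\prod_{r\in J\setminus A}\xi_{r,0},
\]
with $M_\emptyset=1$. On $\{T_0>t\}$ it is $\prod_{r\in J}(-a_rt)$. We compare it with
\[
\sum_{A\subseteq J}P_A(t-T_0)\prod_{r\in J\setminus A}\xi_{r,0}
=\partial_J\big[e^{\theta\cdot\mathbf X_0-\Lambda(\theta)T_0}\,\mathring D(\theta)\,
e^{t(\Lambda(\theta)-\mathbf a\cdot\theta)}\big].
\]
Let $Y=\prod_{r\in J}(1+T_0+|X_{r,0}|)$. On $\{T_0\le t/2\}$ the difference is at most
$Y\cdot O^*(t^\beta)$, by \eqref{eq:mom} for the subsets of $J$. On $\{T_0>t/2\}$ both
quantities are bounded by $CY$, since $|M_A(x)|+|P_A(x)|\le C(1+|x|)^{|A|}$. By
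\eqref{eq:adm0}, $\E[Y;T_0>t/2]=o(t^{-(k+p-j)})$. Hence
\[
\E\prod_{r\in J}(R_r(t)-a_rt)
=\partial_J\big[D(\theta)\,e^{t(\Lambda(\theta)-\mathbf a\cdot\theta)}\big]
+t^{|J|/2}\,O^*(t^{-1/2-\gamma}).
\]
The main term is $O(t^{|J|/2})$. Substitute these expansions in the formula
\eqref{eq:cum} for the variables $R_r(t)-a_rt$. The total error is
$t^{j/2}O^*(t^{-1/2-\gamma})=O^*(t^\beta)$. Formula \eqref{eq:cum} is the rule for taking
the logarithm of a power series with constant term $1$, so the main terms combine to
$\partial_J[\log D(\theta)+t(\Lambda(\theta)-\mathbf a\cdot\theta)]$. Restoring the shift
$\mathbf at$, which affects only first cumulants, gives (ii). \halmos

\noindent{\bf Proof of Theorem~\ref{thm:cov}(a) and (b).}
Take $k=2$, $p=0$ and $\gamma=1/2$ in the implication just proved. Here
$\Lambda=\mathbf a\cdot\theta+c_{12}\theta_1\theta_2$ with $c_{12}=\E[\xi_1\xi_2]/\mu$. The
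numerator of $\mathring D$ is $\mu-\mu_2\Lambda/2+\mu_3\Lambda^2/6$, and its denominator is
\[
\mu+\theta_1\E[T\xi_1]+\theta_2\E[T\xi_2]
+\theta_1\theta_2\big(\E[T\xi_1\xi_2]-c_{12}\mu_2\big).
\]
The delay factor is $\E\exp(\theta_1\xi_{1,0}+\theta_2\xi_{2,0}-c_{12}\theta_1\theta_2T_0)$.
The coefficient of $\theta_1\theta_2$ in $\log D$ is thus the stated $d_{12}$. \halmos

\subsection*{Necessity}

From now on all processes are ordinary. Each converse is proved by evaluating a Laplace
transform close to a near-zero of $\psi$.

\begin{lemma}\label{lem:test}
If $\Delta(\gamma)<\infty$, there are points $s_n=\eps_n+\ii\omega_n$ with $0<\eps_n\to0$
and $\omega_n\to\infty$ such that $\limsup\omega_n\eps_n^\gamma\le C\Delta(\gamma)$ and
\[
|\Psi(s_n)|\asymp\eps_n,\qquad\Psi'(s_n)\to\mu,\qquad
\|e^{-s_nT}-1\|_2\sim\sqrt{2\eps_n},\qquad|\tilde w'(s_n)|\sim\mu/\omega_n .
\]
\end{lemma}
{\bf Proof.} Choose $\omega_n'\to\infty$ with
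$\omega_n'\rho(\omega_n')^\gamma\to\Delta(\gamma)$. Then
$\delta_n=\delta(\omega_n')\to0$. Within distance $2\delta_n/\mu$ of $\omega_n'$,
\eqref{eq:delta} gives $\delta\le C\delta_n$, and so $\operatorname{Im}\psi'\ge\mu/2$ for
large $n$. Since $|\psi(\omega_n')|\le\delta_n$, the function $\operatorname{Im}\psi$ has
a zero $\omega_n$ in that interval. Put $\eps_n=\psi(\omega_n)=\rho(\omega_n)$, so that
$0<\eps_n\le C\rho(\omega_n')$. The remaining claims follow from
$\|e^{-s_nT}-e^{-\ii\omega_nT}\|_2\le\sqrt{\mu_2}\,\eps_n$, from
$|\Psi(s_n)|\ge1-\E e^{-\eps_nT}\sim\mu\eps_n$, and from $\tilde w'=\Psi'/s-\Psi/s^2$.
\halmos

Suppose that $M$ is locally bounded on $[0,\infty)$ and that
$M(t)=\text{const}+O(t^\beta)$. If $q\ge0$ is an integer with $\beta+q>-1$, then
\begin{equation}\label{eq:abel}
\tilde M^{(q)}(s_n)=O(\eps_n^{-\beta-q-1}).
\end{equation}
The same holds with $o$ in both places. Indeed, the constant contributes
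$O(\omega_n^{-q-1})$, and the rest is bounded by
$\int_0^\infty t^q|M(t)-\text{const}|\,e^{-\eps_nt}\,\di t$.

\medskip
\noindent{\bf Completion of the proof of Theorem~\ref{thm:cum}.}
Unit rewards give $\E R_1(t)=U[0,t]-1$, so (ii) implies (iii), the constant being that of
Theorem~\ref{thm:mean}. Now assume (iii) and $\Delta(\gamma)<\infty$. The function
$M(t)=U[0,t]-t/\mu$ has transform $1/(s\Psi(s))-1/(\mu s^2)$. Take $q=k+p$. The first $q$
derivatives of $\Psi$ are bounded on $\operatorname{Re}s\ge0$, so
\[
|\tilde M^{(q)}(s_n)|\sim\frac{q!\,\mu^q}{\omega_n|\Psi(s_n)|^{q+1}}
\asymp\omega_n^{-1}\eps_n^{-q-1}.
\]
Compare this with \eqref{eq:abel} for $\beta=-\gamma$. The $O$ version of (iii) gives
$\liminf\omega_n\eps_n^\gamma>0$, whence $\Delta(\gamma)>0$. The $o$ version gives
$\omega_n\eps_n^\gamma\to\infty$, which contradicts $\Delta(\gamma)<\infty$. \halmos

In the last two proofs we take $X_k=T$ and $\E X_r=0$ for $r<k$. Then $\xi_k=0$, $a_k=1$,
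and $a_r=0$ for $r<k$. Only one term of the first sum in \eqref{eq:M} survives, and
\begin{equation}\label{eq:age}
M_{[k]}=V_{[k-1]}*w_{\{k\}},\qquad\tilde M_{[k]}=\tilde V_{[k-1]}\,\tilde w' .
\end{equation}

\noindent{\bf Proof of Theorem~\ref{thm:cov}(c).}
Let $X_1=x(T)$ and $X_2=T$, where $x$ ranges over the Hilbert space of mean-zero
functions in $L^2(F)$. Since $\mu_4<\infty$, these processes are $(2,0)$-admissible, and
they have $c_{12}=0$. Suppose that each has bounded covariance. By
Theorem~\ref{thm:mean}, $M_{[2]}$ is then bounded for each $x$.

For fixed $t$, the map $x\mapsto M_{[2]}(t)=U*U*G_{\{1\}}*w_{\{2\}}(t)$ is a continuous
linear functional. The uniform boundedness principle gives $|M_{[2]}(t)|\le C\|x\|_2$ for
all $t$ and $x$, and this extends to complex $x$ by linearity. By \eqref{eq:age},
\[
\big|\E[x(T)e^{-s_nT}]\big|\;|\tilde w'(s_n)|\;|\Psi(s_n)|^{-2}\le C\|x\|_2/\eps_n ,
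\]
where $s_n$ comes from Lemma~\ref{lem:test} with $\gamma=1/2$. Let $x(T)$ be the complex
conjugate of $e^{-s_nT}-\E e^{-s_nT}$. The first factor is then $\|x\|_2^2$, and
$\|x\|_2\sim\sqrt{2\eps_n}$. It follows that $\omega_n\sqrt{\eps_n}\ge c$, which
contradicts $\Delta(1/2)=0$. \halmos

\noindent{\bf Proof of Theorem~\ref{thm:fin}.}
Sufficiency is part of Theorem~\ref{thm:cum}. Put $\gamma=p+(k-1)/2$, and suppose that
\eqref{eq:top} holds for all bounded rewards although $\Delta(\gamma)<\infty$.

We first pass to lower orders. Given $X_1,\dots,X_j$, consider the $j+1$ rewards
$X_1,\dots,X_{j-1},\sigma X_j,\sigma$, where $\sigma$ is an independent symmetric sign
drawn afresh in each period. Given everything except the signs, the last two coordinates
of the new process have mean zero, and their product has mean $R_j(t)$. By
\eqref{eq:cum}, the new cumulant of order $j+1$ equals the old one of order $j$. The
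slopes agree too, because averaging over $\sigma$ turns
$\exp(\sigma\theta_jX_j+\sigma\theta_{j+1})$ into $1+\theta_j\theta_{j+1}X_j$, modulo
squares. By downward induction, $\kappa_J(t)=c_Jt+\text{const}+o(t^{-p})$ for all
non-empty $J\subseteq[k]$ and all bounded rewards. By multilinearity this, like
\eqref{eq:V} and \eqref{eq:age}, holds for complex rewards as well.

Next we choose the rewards. Since $L^2(F)$ is finite-dimensional, along a subsequence
$(e^{-s_nT}-1)/\sqrt{2\eps_n}$ converges to some $h(T)$. Lemma~\ref{lem:test} gives
$\|h\|_2=1$ and $\E h(T)=0$. Let
\[
X=\overline{h(T)}+\sum_{i=2}^{k}z_i\zeta_i ,
\]
where $\zeta_i$ is uniform on the $i$-th roots of unity and $T,\zeta_2,\dots,\zeta_k$ are
independent. Adding $z_i\zeta_i$ leaves moments of order less than $i$ unchanged and adds
$z_i^i$ to the $i$-th. We can therefore choose $z_2,\dots,z_k\in\mathbb C$ in turn so that
$\E X^i=0$ for $1\le i\le k$. Take $X_1=\dots=X_{k-1}=X$ and $X_k=T$. Then
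$\Lambda(\theta)=\theta_k$, so every joint cumulant of the variables $R_r(t)-a_rt$ indexed
by a subset of $[k]$ is a constant plus $o(t^{-p})$. The same is then true of
$M_{[k]}(t)$, and \eqref{eq:abel} gives
\begin{equation}\label{eq:upper}
\tilde M_{[k]}^{(p)}(s_n)=o(1/\eps_n).
\end{equation}

On the other hand, by \eqref{eq:V} and \eqref{eq:age}, $\tilde M_{[k]}$ is the sum of
$\tilde w'\,\Psi^{-l-1}\tilde G_{B_1}\cdots\tilde G_{B_l}$ over ordered partitions of
$[k-1]$. For every block,
\[
\tilde G_B(s_n)=\E\big[X^{|B|}(e^{-s_nT}-1)\big]=O(\sqrt{\eps_n}),
\]
and for singletons $\tilde G_B(s_n)\sim\sqrt{2\eps_n}$. A term with $l$ blocks is thus
$O(\omega_n^{-1}\eps_n^{-1-l/2})$. At $s_n$, all derivatives of $\Psi$ and $\tilde G_B$ are
bounded, and those of $\tilde w'$ are $O(1/\omega_n)$. So a derivative costs a factor of
order $\eps_n^{-1}$ if it falls on the power of $1/\Psi$, and at most $\eps_n^{-1/2}$
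otherwise. The dominant terms of $\tilde M_{[k]}^{(p)}(s_n)$ are therefore those with
$l=k-1$ and with all $p$ derivatives on the power of $1/\Psi$. These $(k-1)!$ terms are
equal, so
\[
|\tilde M_{[k]}^{(p)}(s_n)|\asymp\omega_n^{-1}\eps_n^{-1-\gamma}.
\]
With \eqref{eq:upper} this gives $\omega_n\eps_n^\gamma\to\infty$, contradicting
Lemma~\ref{lem:test}. \halmos

\section{Outlook}\label{sec:out}

Two questions about the covariance are left open. The first concerns laws of infinite
support with $0<\liminf\omega^2\rho(\omega)<\infty$. For these, the remainder in
\eqref{eq:cov} is bounded for all $(2,0)$-admissible processes, but we have not determined
when it tends to zero. The second is whether the fourth moment in
Theorem~\ref{thm:cov}(c) can be removed.

Our necessary conditions refer to all rewards at once. A particular reward vector may
behave better than the worst case, and a criterion in terms of the joint law of
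$[T,\mathbf X]$ would be of interest.

\end{document}
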